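# THE CONFORMAL GEOMETRY OF LINEAR PROGRAMMING: POWER-SERIES PARAMETERS AND THE POINCARÉ LENGTH OF CENTRAL TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Higher-order interior-point methods follow the central trajectory of a linear program by truncated power series. This paper determines how much a change of parameter can enlarge the range of convergence of these series. We consider strictly feasible primal-dual pairs in $n$ nonnegative variables whose central trajectory is not a straight line. Parameters are compared by the normalized radius of convergence of the series for the primal variables, the dual slacks and their reciprocals.

The best parameter uniformizes the punctured complex central curve. It improves on the logarithm of the barrier parameter $\mu$ by a factor of at most $(2/\pi)\log n+O(1)$, and for each $n\ge2$ a factor of at least $(2/\pi)\log n$ occurs. Up to an absolute constant, the best parameter is always matched by the Legendre transform parameter $t=1/\mu$ or by an elementary substitution in $t$.

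The uniformization assigns to each arc $\mu_1\le\mu\le\mu_0$ of the trajectory a conformal invariant, its *Poincaré length* $\Lambda$. With exact recentering, the power-series method of order $\lceil\log n\rceil$ traverses the arc in $1+O(\Lambda\log^3n)$ steps inside the Euclidean neighborhood of radius $1/4$. Conversely, if $N$ polynomial arcs of degree $k$, in any parameters, traverse it inside this neighborhood, then $\Lambda=O(k^2(N+\log(\mu_0/\mu_1)))$.

## 1. INTRODUCTION

In 1989 Bayer and Lagarias [BL] showed that the central trajectory of a linear program lies on an algebraic curve and is straightened by Legendre transform coordinates. They expanded it in two power series, one in the Legendre coordinate $t$ and one in the objective value $z$. They also pointed out that an algorithm based on such a series depends heavily on the parameter used. Power-series algorithms were developed in [AKRV, KLSW, MAR], and Zhao [Z] proposed a change of parameter adapted to the order of truncation. In semidefinite programming, changes of parameter are used to restore analyticity at the end of the trajectory; see [MST]. We know of no earlier bound on what an arbitrary change of parameter can accomplish.

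This paper asks which parameter is best, and by how much. By Schwarz's lemma the best variable in which to expand a function is the one that uniformizes its Riemann surface; see [CD] for this principle. Here that surface is the complex central curve, whose genus can be exponential in $n$ [DSV]. We show that its uniformization is nevertheless approximated along the trajectory by elementary functions, with constants independent of the program. We also find the largest possible gain over the parameter $\log t$, up to an additive constant.

The answer has a consequence for iteration counts. For methods taking linear steps, the count on a given program has been related to a curvature integral [SSZ, MT] and to the least number of segments in a polygonal path near the trajectory [ADLNV]. The trust region method attains the optimal count in the Euclidean neighborhood up to a constant factor ([DMNV]; see also [DKNOV, §1]). We obtain a description for polynomial steps of high degree. Up to powers of $\log n$ and an additive term $\log(\mu_0/\mu_1)$, the number of steps is the length of the trajectory in the Poincaré metric of the central curve. The complex curve was used earlier, through its degree and genus, to bound total curvature [DMS, DSV].

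The argument rests on the fact that $t$ takes real values only at real points of the curve. This goes back to Varchenko [V], is used in [DSV], and is studied in general in [KS]. We combine it with classical tools: typically real functions [Ro], an elementary form of the thick-thin decomposition of a hyperbolic surface [Bu], and a power sum inequality [Mo, Chapter 5]. Substitutions like the one in Theorem 4.3 are familiar in the numerical treatment of nearly singular functions [TT].

## 2. SUMMARY OF RESULTS

Consider a standard form linear program in $\mathbf R^n$,

$$
(2.1)\qquad \text{minimize }\langle\mathbf c,\mathbf x\rangle,\qquad A\mathbf x=\mathbf b,\qquad \mathbf x\ge\mathbf 0 .
$$

Put $L=\ker A$. The dual feasible slack vectors are the $\mathbf s\ge\mathbf 0$ in $\mathbf c+L^\perp$. Products and quotients of vectors are taken coordinatewise, $\mathbf e=(1,\dots,1)^T$, and $\langle\ ,\ \rangle$ is extended bilinearly to $\mathbf C^n$. The norm is Euclidean. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

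We assume throughout that the primal and the dual both have strictly positive feasible points. For each $\mu>0$ there is then a unique positive feasible pair with

$$
(2.2)\qquad \mathbf x\mathbf s=\mu\mathbf e .
$$

These pairs form the *central trajectory*. We also assume throughout that it is not contained in a line, which implies that $n\ge2$ and $\mathbf c\notin L^\perp$. Set

$$
t=1/\mu,\qquad \tau=\log\mu,\qquad z=\langle\mathbf c,\mathbf x\rangle .
$$

If $\pi_L$ is orthogonal projection onto $L$, the Legendre transform coordinates of $\mathbf x$ are $-\pi_L(\mathbf x^{-1})=-t\,\pi_L(\mathbf c)$. Thus $t$ and $z$ are the two parameters of [BL, §7].

A *parameter* at the point $\tau_0$ is a variable $\sigma$ given by a holomorphic germ $\tau=\tau(\sigma)$ with $\tau(0)=\tau_0$ and $\tau'(0)\ne0$. Its *reach* is

$$
|\tau'(0)|\cdot(\text{the common radius of convergence of the series for }\mathbf x,\mathbf s,t\text{ in }\sigma).
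$$

The first factor makes the reach independent of the scale of $\sigma$. Including $t$ is equivalent to including $\mathbf x^{-1}=t\mathbf s$ and $\mathbf s^{-1}=t\mathbf x$. The recursions of [BL] likewise expand $\mathbf x$ and $\mathbf x^{-1}$ together.

Let $R(\tau_0)$ be the reach of $\tau-\tau_0$, and let $R^*(\tau_0)$ be the supremum of the reaches of all parameters. We omit the additive constant when naming a parameter.

§3 constructs the punctured central curve $\Gamma$. It is a hyperbolic Riemann surface, and its Poincaré metric along the trajectory is $2\,d\tau/R^*$.

§4 shows that the reaches of $t$ and $z$ differ by a factor of at most 4. Theorem 4.3 shows that a reach of at least $R^*/C$ is attained either by $t$ or by a substitution

$$
(2.3)\qquad t=t_0+\alpha(e^\sigma-1)-\beta(e^{-\sigma}-1),\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0 .
$$

§5 proves that

$$
(2.4)\qquad R\le R^*\le\Big(\frac2\pi\log n+C\Big)R ,
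$$

and that the coefficient $2/\pi$ is best possible.

§6 bounds the coordinates inside the disc of convergence. Such bounds are needed because a radius of convergence alone says nothing about the error of a truncated series.

§7 counts steps. Let $\mathcal N$ be the set of positive feasible pairs satisfying

$$
\|\mathbf x\mathbf s-\mu\mathbf e\|\le\mu/4,\qquad\text{where }\mu=\langle\mathbf x,\mathbf s\rangle/n .
$$

Fix $0<\mu_1<\mu_0$ and put

$$
T=\log\frac{\mu_0}{\mu_1},\qquad \Lambda=\int_{\log\mu_1}^{\log\mu_0}\frac{2\,d\tau}{R^*(\tau)} .
$$

The *power-series method of order $k\ge1$* starts on the trajectory at $\mu_0$. It forms the Taylor polynomials of degree $k$ of $\mathbf x$ and $\mathbf s$ in $\mu$, and decreases $\mu$ for as long as they stay in $\mathcal N$. It then restarts from the point of the trajectory with the value of $\mu$ reached. Let $M_k$ be the number of steps needed to reach $\mu_1$. Recentering is taken to be exact, and only these predictor steps are counted.

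A *$k$-arc* is any polynomial map of degree at most $k$ from a compact interval into $\mathcal N$. Let $N_k$ be the least number of $k$-arcs whose values of $\mu$ cover $[\mu_1,\mu_0]$. Theorems 7.1 and 7.2 give

$$
(2.5)\qquad \frac{\Lambda}{Ck^2}-T\ \le\ N_k\ \le\ M_k\ \le\ 1+C\,n^{1/(2k+2)}\Lambda\log^3n .
$$

One always has $\Lambda\le(\pi/4)\sqrt n\,T$, and an example shows that this order is attained.

## 3. THE PUNCTURED CENTRAL CURVE

Let $L_{\mathbf C}$ and $L^\perp_{\mathbf C}$ be the complexifications of $L$ and $L^\perp$. Let $V$ be the set of $(\mathbf x,\mathbf s,\mu)\in\mathbf C^n\times\mathbf C^n\times\mathbf C^*$ with $A\mathbf x=\mathbf b$, $\mathbf s\in\mathbf c+L^\perp_{\mathbf C}$ and $\mathbf x\mathbf s=\mu\mathbf e$.

Any two points of $V$ satisfy $\langle\mathbf x-\mathbf x',\mathbf s-\mathbf s'\rangle=0$. Dividing by $\mu'$ gives

$$
(3.1)\qquad \sum_{j=1}^n\Big(\frac{x_j}{x_j'}+\frac{s_j}{s_j'}\Big)=n\Big(1+\frac\mu{\mu'}\Big).
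$$

Also $\operatorname{Im}\mathbf x\in L$ and $\operatorname{Im}(\mathbf x^{-1})-(\operatorname{Im}t)\mathbf c\in L^\perp$. Pairing these vectors gives

$$
(3.2)\qquad \operatorname{Im}z\cdot\operatorname{Im}t=-\sum_{j=1}^n\frac{(\operatorname{Im}x_j)^2}{|x_j|^2}.
$$

Hence if $t$ or $z$ is real, then $\mathbf x$ is real. Since $\mathbf c\notin L^\perp$, the whole point is then real.

Put $\theta_n=2\arcsin(n^{-1/2})$, so that $\cos\theta_n=1-2/n$ and $\theta_n\ge2/\sqrt n$.

**Lemma 3.1.** *Near any point with $|\arg\mu|<\theta_n$ or $\mu<0$, the set $V$ is a smooth curve with local coordinate $\mu$.*

*Proof.* We first show that the numbers $x_j/s_j$ lie in an open half-plane bounded by a line through $0$. If $\mu<0$ they are all negative. Otherwise let $\psi_j$ be their principal arguments. Applying (3.1) to the point and its conjugate gives $\sum\cos\psi_j=n\cos(\arg\mu)$, so $\sum(1-\cos\psi_j)<2$. For $j\ne l$ it follows that $\cos\psi_j+\cos\psi_l>0$, that is, $|\psi_j|+|\psi_l|<\pi$. This proves the assertion.

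Now suppose $\mathbf s\mathbf u+\mathbf x\mathbf v=\mathbf 0$ with $\mathbf u\in L_{\mathbf C}$ and $\mathbf v\in L_{\mathbf C}^\perp$. Then

$$
0=\langle\bar{\mathbf u},\mathbf v\rangle=-\sum(s_j/x_j)|u_j|^2,
$$

so $\mathbf u=\mathbf v=\mathbf 0$. The implicit function theorem applies. $\square$

The trajectory therefore lies on a unique irreducible component of $V$, which is a curve. Let $\Gamma$ be its normalization, a compact Riemann surface with finitely many points removed.

**Theorem 3.2.** *The map $\mu:\Gamma\to\mathbf C^*$ is proper, and it is a trivial covering over the sector $|\arg\mu|<\theta_n$. The surface $\Gamma$ is hyperbolic.*

*Proof.* Suppose that $\mu$ has a finite nonzero limit $\mu_*$ at a puncture with local coordinate $\zeta$. Then $\mathbf x$ or $\mathbf s$ has a pole there. By symmetry we may suppose that $\mathbf x=\zeta^{-m}(\mathbf u+O(\zeta))$ with $m\ge1$ and $\mathbf 0\ne\mathbf u\in L_{\mathbf C}$. The function $\langle\mathbf u,\mathbf s\rangle$ is constant on $V$. On the other hand,

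$$
\langle\mathbf u,\mathbf s\rangle=\sum_{u_j\ne0}\frac{u_j\mu}{x_j}=\#\{j:u_j\neq0\}\,\mu_*\zeta^m+O(\zeta^{m+1}),
$$

which is not constant. So $\mu$ is proper, and the statement about the sector follows from Lemma 3.1.

In particular $\Gamma$ has at least two punctures. If it is not hyperbolic, it is $\mathbf C^*$, and the nonvanishing rational functions $x_j$ and $\mu$ are monomials. Along the trajectory $x_j$ is then proportional to $\mu^{\kappa_j}$ for some real $\kappa_j$. By (3.1), $\sum(\mu^{\kappa_j}+\mu^{1-\kappa_j})=n+n\mu$. Hence each $\kappa_j$ is $0$ or $1$, and the trajectory lies in a line, contrary to assumption. $\square$

A nonconstant holomorphic map from a disc into an irreducible curve lifts to the normalization. So the series for $\mathbf x,\mathbf s,t$ converge in a disc exactly when the parametrization extends to a holomorphic map of that disc into $\Gamma$. By Schwarz's lemma the largest reach is attained by the universal covering map. Equivalently, the Poincaré metric of $\Gamma$, of curvature $-1$, equals $2\,d\tau/R^*$ along the trajectory.

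**Corollary 3.2a.** *One has $R\ge\theta_n$ and $\Lambda\le(\pi/4)\sqrt n\,T$.*

*Proof.* The trajectory continues to the strip $|\operatorname{Im}\tau|<\theta_n$, whose Poincaré metric on the real axis is $\pi\,d\tau/(2\theta_n)$. Holomorphic maps do not increase Poincaré length. $\square$

Complex conjugation acts on $\Gamma$, and we call its fixed points *real*. The real points of $V$ are smooth by Lemma 3.1. Hence each of the functions $t$, $\mu$, $z$ is real exactly at the real points of $\Gamma$. The trajectory is one connected component of the set of real points.

## 4. NEARLY OPTIMAL PARAMETERS

For a simply connected domain $\Omega\subsetneq\mathbf C$ containing $0$, let $\operatorname{rad}\Omega$ denote its conformal radius at $0$. We call $\Omega$ *symmetric* if it is invariant under conjugation.

**Lemma 4.1.** *Let $f$ be holomorphic on a symmetric domain $\Omega$ of this kind, with $\operatorname{Im}f(w)\operatorname{Im}w>0$ for nonreal $w$. Then $f'(0)>0$, and the local inverse of $f$ extends to a holomorphic map into $\Omega$ from the disc about $f(0)$ of radius $\frac14f'(0)\operatorname{rad}\Omega$.*

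*Proof.* The plane slit along $(-\infty,-1]$ and $[1,\infty)$ has conformal radius 2. After a symmetric conformal map we may take it to be $\Omega$, and we may assume $f(0)=0$. Robertson's representation of typically real functions [Ro] then states that

$$
f(w)=\int_{-1}^1\frac{w}{1-\lambda w}\,d\nu(\lambda)
$$

for a positive measure $\nu$, of mass $f'(0)$. For $|w|<1$ one has $\operatorname{Re}(1-\lambda w)^{-1}\ge\frac12$, so $|f(w)|\ge\frac12f'(0)|w|$. By Rouché's theorem, each value of modulus less than $\frac12f'(0)$ is taken exactly once in the unit disc. $\square$

**Corollary 4.1a.** *At every point of the trajectory, the reaches of $t$ and $z$ differ by a factor of at most 4.*

*Proof.* On the disc of convergence for either parameter, the other is real only on the real diameter. Apply Lemma 4.1 to it or to its negative. $\square$

Thus the reach of $t$ can be far from optimal only if other real branches of $\Gamma$ pass close to the trajectory. The next lemma describes how this can happen.

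**Lemma 4.2.** *Let $p$ be a point of the trajectory. There is a vertical strip or half-plane*

$$
S=\{u_-<\operatorname{Re}w<u_+\},\qquad 0<\ell:=\min(-u_-,u_+)<\infty,
$$

*and a universal covering $\Pi:S\to\Gamma$ with $\Pi(0)=p$, having the following properties.*

(i) *$\Pi$ commutes with conjugation and has period $2\pi i$. It maps $S\cap\mathbf R$ onto the trajectory, with $\tau$ increasing.*

(ii) *In $S'=\{u_-+\pi/2<\operatorname{Re}w<u_+-\pi/2\}$, the point $\Pi(w)$ is real if and only if $\operatorname{Im}w\in\pi\mathbf Z$.*

(iii) *There is a symmetric simply connected $\Omega\subset S$ containing $0$, in which $\Pi(w)$ is real only for real $w$, with*

$$
\operatorname{rad}\Omega\ge\tanh\big(\tfrac12\operatorname{arsinh}(\pi/\ell)\big)\operatorname{rad}S .
$$

*Proof.* Cover $\Gamma$ by the hyperbolic plane. At any point above a real point, conjugation lifts to an anticonformal involution fixing that point, hence to a reflection in a geodesic. The preimage of the real points is therefore a locally finite union of disjoint complete geodesics, which we call *walls*. Reflection in any wall covers conjugation.

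Choose $\tilde p$ above $p$. The wall $W$ through $\tilde p$ covers the trajectory. There are other walls, since $\mu$ takes negative values. Let $W'$ be one of them at least distance $\delta$ from $\tilde p$.

Two disjoint geodesics have a common perpendicular or a common ideal endpoint. Accordingly we can map the hyperbolic plane onto a vertical strip or half-plane $S$ so that $\tilde p=0$, $W$ is real, and $W'$ is one of the lines $\operatorname{Im}w=\pm\pi$. Replacing $w$ by $-w$ if necessary makes $\tau$ increase along $W$. The reflections in $W$ and $W'$ give (i), and show that all the lines $\operatorname{Im}w\in\pi\mathbf Z$ are walls.

For (ii) it suffices to consider a wall inside $0<\operatorname{Im}w<\pi$. It cannot join the two ends of this region, for it would then separate $0$ from the line $\operatorname{Im}w=\pi$ and lie at distance less than $\delta$. So its endpoints bound a segment $I$ of length at most $\pi$ on one side of $S$. Along the wall, the harmonic measure of $I$ in $S$ equals $\frac12$. Harmonic measure in the half-plane bounded by that side and containing $S$ is at least as large. Hence the wall lies in the closed half-disc with diameter $I$, and misses $S'$.

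For (iii), let $\Omega$ be the hyperbolic disc of radius $\delta$ about $0$, so that $\operatorname{rad}\Omega=\tanh(\delta/2)\operatorname{rad}S$. Now $S$ lies in a half-plane whose boundary is at distance $\ell$ from $0$. In that half-plane the distance from $0$ to $\operatorname{Im}w=\pi$ is $\operatorname{arsinh}(\pi/\ell)$, and $\delta$ is no smaller. $\square$

Let $h$ be the branch of $\log(\mu\circ\Pi)$ that is real on the real axis. At $p$ we have

$$
(4.1)\qquad R^*=h'(0)\operatorname{rad}S,\qquad \operatorname{rad}S\le\min\Big(2\ell,\ \frac2\pi(u_+-u_-)\Big).
$$

We shall expand periodic functions on $S$. Let $f$ be holomorphic for $|\operatorname{Re}w|\le d$, where $d\ge2$, with period $2\pi i$ and real on the real axis. Then

$$
f=f_0+\sum_{m\ge1}(\alpha_me^{mw}-\beta_me^{-mw})
$$

with real coefficients, and

$$
(4.2)\qquad \gamma_m(u):=\alpha_me^{mu}+\beta_me^{-mu}=\frac2\pi\int_0^\pi\operatorname{Im}f(u+iv)\sin mv\,dv .
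$$

Solving for the coefficients at $u=\pm d$ gives

$$
(4.3)\qquad |\alpha_m|,\,|\beta_m|\le\frac{\max|\gamma_m(\pm d)|}{2\sinh md}.
$$

In particular,

$$
(4.4)\qquad |\operatorname{Im}f|\le\pi\quad\text{implies}\quad|f(w)-f_0|\le Ce^{|\operatorname{Re}w|-d}\ \text{ for }|\operatorname{Re}w|\le d-1 .
$$

**Theorem 4.3.** *At every point of the trajectory, either $t$ or some parameter of the form (2.3) has reach at least $R^*/C$.*

*Proof.* Let $\ell_0$ be a large absolute constant, and put $f=-t\circ\Pi$. If $\ell\le\ell_0$, apply Lemma 4.1 to $f$ on the domain of Lemma 4.2(iii). By (4.1), $t$ has reach at least $R^*/C$.

Suppose $\ell>\ell_0$, and put $d=\ell-2$. By Lemma 4.2(ii), $\operatorname{Im}f>0$ for $|\operatorname{Re}w|\le d$ and $0<\operatorname{Im}w<\pi$. Since $|\sin mv|\le m\sin v$, formula (4.2) gives $\gamma_1>0$ and $|\gamma_m|\le m\gamma_1$.

Set $F=(f-f_0)/\gamma_1(0)$. Its first coefficients $\alpha,\beta$ satisfy $\alpha+\beta=1$. Replacing $F(w)$ by $-F(-w)$ if necessary, assume $\alpha\ge\beta$. Positivity of $\gamma_1(\pm d)$ gives $\beta\ge-2e^{-2d}$, so $\frac12\le\alpha\le2$. By (4.3) the $m$th coefficients of $F$ are $O(me^{-(m-1)d})$. Therefore

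$$
(4.5)\qquad F=\alpha e^w-\beta e^{-w}+O(e^{-d/2}),\qquad|\operatorname{Re}w|\le d/4 .
$$

We claim that there are real numbers $a,b$ and a holomorphic function $G$ on $|w|\le d/32$, real on the real axis, with

$$
(4.6)\qquad F=a+G-\frac{b^2}{4G},\qquad G=\alpha e^w\big(1+O(e^{-d/16})\big).
$$

If $\beta\le e^{-d/8}$, take $a=b=0$ and $G=F$.

Otherwise write $\alpha e^w-\beta e^{-w}=b_0\sinh(w-w_0)$, where $e^{-d/16}\le b_0\le1$ and $-d/16\le w_0\le0$. By (4.5) and Rouché's theorem, $F$ has a critical point within $O(e^{-d/2}/b_0)$ of $w_0+i\pi/2$. Let its critical value be $a+ib$, so that $a+ib=ib_0+O(e^{-d/2})$. With $E=\alpha e^w+\beta e^{-w}$ we get

$$
P:=(F-a)^2+b^2=E^2+O(e^{-d/4}),\qquad|\operatorname{Re}w|\le d/4 .
$$

On the lines $\operatorname{Re}w=\pm d/4$ one has $|E|\ge\frac12e^{d/8}$. So $P$, like $E^2$, has four zeros per period. The critical point and its conjugate are multiple zeros of $P$, and hence all its zeros are double. Thus $P=Y^2$, with $Y$ holomorphic in this strip and positive on the real axis.

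On the real axis $E\ge b_0$. Hence $Y/E$ is close to $1$ there and, by continuity, on both boundary lines. It follows that $Y-E=O(e^{-d/4})$ on those lines. Since $Y-E$ is bounded, the same estimate holds throughout the strip. The function $G=\frac12(F-a+Y)$ satisfies (4.6), which proves the claim.

Now put $\sigma=\log(G(w)/G(0))=w+O(e^{-d/16})$. By (4.6), either $\sigma$ or $-\sigma$ is a parameter of the form (2.3). By Rouché's theorem $w$ is a holomorphic function of $\sigma$ for $|\sigma|<d/32-1$, and $dw/d\sigma\ge\frac12$ at $0$. So the reach is at least $\frac12(d/32-1)h'(0)$, which is at least $R^*/C$ by (4.1). $\square$

*Remark.* A general $A$-trajectory of [BL] is given by $\mathbf x^{-1}\in\mathbf v+t\mathbf c+L^\perp$ with $\mathbf v$ real. Identity (3.2) remains true, and $t$ is a local coordinate at real points because $\mathbf x^{-2}>\mathbf 0$ there. So Corollary 4.1a and Theorem 4.3 hold, with the same proofs, whenever the normalized Zariski closure of the $A$-trajectory in $(\mathbf C^*)^n$ is hyperbolic. Reach then refers to the series for $\mathbf x$ and $\mathbf x^{-1}$ and is measured in units of $t$. If there is only one wall, Lemma 4.1 applies on the whole universal cover.

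## 5. THE LOGARITHMIC PARAMETER

The substitution in Theorem 4.3 depends on the program and on the point. We now show that the single parameter $\tau$ is always within a logarithmic factor of the best.

**Theorem 5.1.** *At every point of the trajectory,*

$$
R^*\le\Big(\frac2\pi\log n+C\Big)R .
$$

*If $R\ge1$, then $R^*\le CR$.*

*Proof.* Use the covering of Lemma 4.2, and let $\ell_0$ be a large absolute constant. If $\ell\le\ell_0$, then Lemma 4.1, applied to $h$ on the domain of Lemma 4.2(iii), gives $R^*\le CR$.

Suppose $\ell>\ell_0$, and put $d=\ell-2$. In the part of $S'$ with $0<\operatorname{Im}w<\pi$, the function $\mu\circ\Pi$ is never real, so $0<\operatorname{Im}h<\pi$ there. On the line $\operatorname{Im}w=\pi$, the function $\operatorname{Im}h$ is a constant multiple of $\pi$. This leaves two cases.

*Case 1: $\operatorname{Im}h=\pi$ on this line.* By reflection $h-w$ has period $2\pi i$, and its imaginary part is at most $\pi$ in absolute value on $S'$. By (4.4), $h=w+\text{const}+O(e^{-d/2})$ for $|w|\le d/2$. Hence $h'(0)\le2$, and Rouché's theorem gives $R\ge d/2-1\ge\ell/4$. By (4.1), $R^*\le16R$.

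*Case 2: $\operatorname{Im}h=0$ on this line.* Now $h$ has period $2\pi i$, and $|\operatorname{Im}h|\le\pi$ on $S'$. We bound the width of $S$. Let $u$ be a real point of $S$ at distance $d'+2\ge4$ from the boundary. We claim that

$$
(5.1)\qquad \max_{0\le v\le\pi}\operatorname{Im}h(u+iv)\ge\theta_n .
$$

If not, the path $\Pi(u+iv)$ lies over the sector $|\arg\mu|<\theta_n$. By Theorem 3.2 it stays in the sheet containing the trajectory. It ends where $\mu>0$, hence on the trajectory. Since the sheet is simply connected, the lift of the path that starts at $u$ must end on $S\cap\mathbf R$. But it ends at $u+i\pi$. This proves (5.1).

By (4.4), centered at $u$, the left side of (5.1) is at most $Ce^{-d'}$. Thus $d'\le\frac12\log n+C$, and

$$
(5.2)\qquad u_+-u_-\le\log n+C .
$$

The function $\tanh(w/4)$ maps $|\operatorname{Im}w|<\pi$ onto the unit disc. The preimage of the disc of radius $\tanh(d/4)$ lies in $|\operatorname{Re}w|<d$ and has conformal radius $4\tanh(d/4)$. Lemma 4.1 applies to $h$ on this domain and gives $R\ge h'(0)\tanh(d/4)$. By (4.1) and (5.2),

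$$
\frac{R^*}R\le\coth\frac d4\cdot\operatorname{rad}S\le\frac2\pi(u_+-u_-)+2\ell\Big(\coth\frac d4-1\Big)\le\frac2\pi\log n+C .
$$

Finally, (4.4) gives $h'(0)\le Ce^{-d}$, so $R\le R^*\le C\ell e^{-d}<1$ when $\ell_0$ is large. Hence Case 2 does not occur if $R\ge1$. $\square$

**Theorem 5.2.** *For $n\ge2$ consider the program*

$$
\text{minimize }-x_1,\qquad x_1+x_j=1\quad(2\le j\le n),\qquad\mathbf x\ge\mathbf 0 .
$$

*At the point $t=n$ of its central trajectory, $R^*\ge\big(\frac2\pi\log n\big)R$.*

*Proof.* With $y=x_1$, the trajectory is

$$
t=\frac{n-1}{1-y}-\frac1y,\qquad\text{or}\qquad ty^2+(n-t)y-1=0 .
$$

The discriminant has simple zeros at $t=ne^{\pm i\theta_n}$, so $R=\theta_n$ at $t=n$. Put $\eta=n^{-1/2}$ and $y=\eta e^w$. Then

$$
t=n\,\frac{1-\eta e^{-w}}{1-\eta e^{w}} .
$$

This maps the strip $|\operatorname{Re}w|<\frac12\log n$ holomorphically into $\Gamma$, with $|d\tau/dw|=2\eta/(1-\eta)$ at $w=0$. The strip has conformal radius $(2/\pi)\log n$, and $2\eta/(1-\eta)\ge2\arcsin\eta=\theta_n$. $\square$

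This example also shows why the reciprocals belong in the definition of reach. The substitution $y=1/n+e^\sigma$ makes $\mathbf x$ and $\mathbf s$ entire functions, so no comparison would hold without them.

## 6. THE COORDINATES IN THE DISC OF CONVERGENCE

We first obtain a crude bound from (3.1), by a rescaling argument of Bloch type.

**Lemma 6.1.** *Let $\tau\mapsto(\mathbf x,\mathbf s,e^\tau)$ map a complex disc $|\tau-\tau_0|<r\le1$ holomorphically into $V$. Then the logarithmic derivatives of all $x_j$ and $s_j$ at $\tau_0$ have modulus at most $Cn^4/r$.*

*Proof.* Let $v_1,\dots,v_{2n}$ be logarithms of the coordinates, and let $g=\max_j|v_j'|$. Let $K$ be the maximum of $(r/2-|\tau-\tau_0|)g(\tau)$ for $|\tau-\tau_0|\le r/2$, attained at $\tau_1$. It suffices to prove $K\le Cn^4$, and we may assume $K>0$.

For $|w|\le K/2$ define

$$
f_j(w)=v_j\big(\tau_1+w/g(\tau_1)\big)-v_j(\tau_1),\qquad\lambda_j=f_j'(0).
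$$

Then $|f_j'|\le2$ by the choice of $\tau_1$. After renumbering, $1=|\lambda_1|\ge|\lambda_j|$ for all $j$. Schwarz's lemma applied to $f_j'-\lambda_j$, and the identity (3.1), give

$$
(6.1)\qquad|f_j(w)-\lambda_jw|\le\frac{3|w|^2}K,\qquad\Big|\sum_je^{f_j(w)}\Big|\le4n .
$$

Put $w_1=\lambda_1^{-1}\log(20n)$ and $\zeta_j=e^{\lambda_jw_1}/(20n)$. Then $\zeta_1=1$ and $|\zeta_j|\le1$. By positivity of the Fejér kernel,

$$
\sum_{m=1}^{4n}\Big(1-\frac m{4n+1}\Big)\operatorname{Re}\zeta^m\ge-\frac12\qquad\text{for }|\zeta|\le1,
$$

and the sum equals $2n$ at $\zeta=1$. Summing over $j$ gives a total greater than $n$. So $\operatorname{Re}\sum_j\zeta_j^m>\frac12$ for some $m$ with $1\le m\le4n$.

Take $w=mw_1$, and suppose that $K\ge48n|w|^2$. Then $|w|\le K/2$, and (6.1) gives $|e^{f_j(w)-\lambda_jw}-1|\le1/(8n)$. Therefore

$$
\Big|\sum_je^{f_j(w)}\Big|\ge(20n)^m\Big(\frac12-\frac14\Big)\ge5n,
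$$

which contradicts (6.1). Hence $K<48n(4n\log(20n))^2\le Cn^4$. $\square$

Dividing $\mathbf x$ and $\mathbf s$ by their values at a point of the trajectory produces another program of the form (2.1). This rescales $\mu$ and preserves $\Gamma$, $R$ and $\mathcal N$. We say that the point is *normalized* when this has been done, so that $\tau=0$ and $\mathbf x=\mathbf s=\mathbf e$ there.

**Theorem 6.2.** *There is an absolute constant $C_1$ with the following properties. At a normalized point let $R=R(0)$ and $r=\min(R,1)$.*

(i) *For complex $\tau$ with $|\tau|\le r/(C_1\log^2n)$, all $|\log x_j|$ and $|\log s_j|$ are at most 1.*

(ii) *If $R\ge C_1\log n$, then $\mathbf x$ and $\mathbf s$ are single-valued holomorphic functions of $\mu$ in the annulus $e^{-R/2}\le|\mu|\le e^{R/2}$. There they satisfy*

$$
x_j=\mu^{\kappa_j}\big(1+O(e^{-R/4})\big),\qquad s_j=\mu^{1-\kappa_j}\big(1+O(e^{-R/4})\big),\qquad\kappa_j\in\{0,1\}.
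$$

*Proof.* On the trajectory all terms of (3.1) are positive, so

$$
(6.2)\qquad x_j,\ s_j\le n(1+\mu).
$$

(i) Let $v$ be one of the logarithms, with $v(0)=0$. Lemma 6.1 gives $|v|\le Cn^4$ for $|\tau|\le r/2$. On the real diameter, (6.2) and $x_js_j=\mu$ give $|v|\le C\log n$. In either half-disc the semicircle has harmonic measure at most $C|\tau|/r$ at $\tau$. Since $\log|v|$ is subharmonic,

$$
|v(\tau)|\le C\log n\cdot(Cn^4)^{C|\tau|/r}.
$$

Thus $|v|\le C\log n$ for $|\tau|\le r/(4\log n)$, and Schwarz's lemma gives (i).

(ii) The disc $|\tau|<R$ contains the rectangle $|\operatorname{Re}\tau|\le R-5$, $|\operatorname{Im}\tau|\le\pi$, together with the unit discs about its points. On the horizontal sides $\mu$ is real, so $(\mathbf x,\mathbf s)$ is real. Its values at conjugate points of these sides are therefore equal. So $(\mathbf x,\mathbf s)$ is a holomorphic function of $\mu$ for $|\log|\mu||\le R-5$.

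By Lemma 6.1, $d\log x_j/d\tau$ is $O(n^4)$ in this annulus. Its constant Laurent coefficient is the winding number $\kappa_j\in\mathbf Z$. Cauchy's estimates give

$$
\frac{d\log x_j}{d\tau}=\kappa_j+O(n^4e^{-R/2}),\qquad|\log|\mu||\le R/2 .
$$

For $C_1$ large, integration gives the stated formulas. Finally (6.2), at $\mu=e^{-R/2}$, forces $\kappa_j\ge0$ and $1-\kappa_j\ge0$. $\square$

## 7. POINCARÉ LENGTH AND THE NUMBER OF STEPS

We now prove (2.5), in the notation of §2.

**Theorem 7.1.** *For every $k\ge1$, the power-series method of order $k$ with exact recentering satisfies*

$$
N_k\le M_k\le1+C\,n^{1/(2k+2)}\Lambda\log^3n .
$$

*Proof.* Normalize the starting point of a step, and let $\tilde{\mathbf x},\tilde{\mathbf s}$ be the Taylor polynomials. They satisfy the linear constraints. On the solutions of these constraints $\langle\mathbf x,\mathbf s\rangle=\langle\mathbf e,\mathbf x+\mathbf s\rangle-n$, which is an affine function. Hence $\langle\tilde{\mathbf x},\tilde{\mathbf s}\rangle=n\mu$. In particular $N_k\le M_k$.

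It suffices to show that every step but the last covers Poincaré length at least $n^{-1/(2k+2)}/(C\log^3n)$. We need only check the inequality defining $\mathcal N$, since positivity then follows by continuity.

Let $R$ and $r$ be as in Theorem 6.2. The radius of convergence is a 1-Lipschitz function of $\tau$. So both parts of Theorem 5.1 together give

$$
(7.1)\qquad R^*(\tau)\le C(R+r\log n)\qquad\text{for real }|\tau|\le R/2 .
$$

Suppose first that $R<C_1\log n$. By Theorem 6.2(i), the coordinates have modulus at most $3$ in a disc $|\mu-1|\le r_1=r/(C\log^2n)$, where we may take $r_1\le r/2$. For $|\mu-1|\le qr_1$ with $q\le\frac12$, Cauchy's estimates bound each truncation error by $6q^{k+1}$. Hence

$$
\|\tilde{\mathbf x}\tilde{\mathbf s}-\mu\mathbf e\|\le C\sqrt n\,q^{k+1}.
$$

This is at most $\mu/4$ when $q$ is a small constant times $n^{-1/(2k+2)}$. So $\tau$ decreases by at least $qr_1$. In the present case (7.1) gives $R^*\le Cr\log n$, and the length covered is at least $q/(C\log^3n)$.

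Suppose next that $R\ge C_1\log n$. By Theorem 6.2(ii), the functions $x_j-\mu^{\kappa_j}$ and $s_j-\mu^{1-\kappa_j}$ are $O(e^{-R/4})$ in the disc $|\mu-1|\le1-e^{-R/2}$. For $e^{-R/16}\le\mu\le1$, Cauchy's estimates bound every partial sum of their Taylor series by

$$
Ce^{-R/4}\sum_{m\ge0}\Big(\frac{1-e^{-R/16}}{1-e^{-R/2}}\Big)^m\le Ce^{-3R/16}.
$$

Truncation leaves $1$ and $\mu$ unchanged. On this interval, therefore,

$$
\|\tilde{\mathbf x}\tilde{\mathbf s}-\mu\mathbf e\|\le C\sqrt n\,e^{-R/8}\mu\le\mu/4,
$$

provided $C_1$ was taken large enough. So $\tau$ decreases by at least $R/16$. Here (7.1) gives $R^*\le CR$, and the length covered is at least $1/C$. $\square$

For the converse we show that a polynomial arc in $\mathcal N$ produces a large holomorphic disc in $\Gamma$.

**Theorem 7.2.** *For every $k\ge1$ one has $\Lambda\le Ck^2(N_k+T)$.*

*Proof.* Put $\eta=1/200$. The interval of values of $\tau$ can be divided into at most $N_k+T/\eta$ pieces of length at most $\eta$, each covered by one $k$-arc. We show that each piece has Poincaré length at most $Ck^2$.

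Restrict the arc $(\tilde{\mathbf x},\tilde{\mathbf s})$ to a subinterval on which $\tilde\mu=\langle\tilde{\mathbf x},\tilde{\mathbf s}\rangle/n$ ranges exactly over the piece. Rescale $\mathbf x$ so that $1\le\tilde\mu\le e^\eta$. Take the parameter interval to be $[-1,1]$, and write the parameter as $\cos\varphi$.

By Bernstein's lemma, a trigonometric polynomial of degree at most $2k$ that is bounded by $B$ on the real axis is bounded by $Be^{2k|\operatorname{Im}\varphi|}$ everywhere. This holds for vector-valued polynomials too, by applying linear functionals. For $|\operatorname{Im}\varphi|\le\eta/k$ we obtain

$$
(7.2)\qquad|\tilde\mu-1|\le0.01,\qquad\|\tilde{\mathbf x}\tilde{\mathbf s}-\tilde\mu\mathbf e\|\le0.26,\qquad|\tilde x_j\tilde s_j|\ge0.73 .
$$

The cosine maps this strip onto a filled ellipse. Each $\tilde x_j$ has at most $k$ linear factors, none vanishing in the ellipse. By convexity, the argument of each factor varies by less than $\pi$ there. So the harmonic function $\arg\tilde x_j$, which vanishes for real $\varphi$, is bounded by $k\pi$. The maximum principle in each half of the strip gives $|\arg\tilde x_j|\le\pi k^2|\operatorname{Im}\varphi|/\eta$. The same holds for $\tilde s_j$. Thus all these arguments have modulus at most $0.01$ in the strip

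$$
\Sigma=\{\varphi:|\operatorname{Im}\varphi|<\eta/(100\pi k^2)\}.
$$

We correct the arc to an exact solution over $\Sigma$. For $\mathbf u\in L_{\mathbf C}$ and $\mathbf v\in L_{\mathbf C}^\perp$ put

$$
\mathbf p=\tilde{\mathbf s}\mathbf u+\tilde{\mathbf x}\mathbf v,\qquad\mathbf d=(\tilde{\mathbf x}/\tilde{\mathbf s})^{1/2},\qquad\mathbf u'=\mathbf u/\mathbf d,\qquad\mathbf v'=\mathbf d\mathbf v .
$$

Since $\sum u_j\bar v_j=0$ and $|d_j/\bar d_j-1|\le0.02$, we have $|\sum u_j'\bar v_j'|\le0.02\|\mathbf u'\|\|\mathbf v'\|$. Also $\mathbf u'+\mathbf v'=\mathbf p/(\tilde{\mathbf x}\tilde{\mathbf s})^{1/2}$. With (7.2) this gives

$$
(7.3)\qquad\|\mathbf u'\|^2+\|\mathbf v'\|^2\le\frac{\|\mathbf p\|^2}{0.98\cdot0.73}\le1.4\|\mathbf p\|^2 .
$$

So $(\mathbf u,\mathbf v)\mapsto\mathbf p$ is a linear isomorphism onto $\mathbf C^n$. The quadratic map $Q(\mathbf p)=\mathbf u\mathbf v=\mathbf u'\mathbf v'$ comes from a symmetric bilinear map of norm at most $0.7$. Hence

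$$
\mathbf p\mapsto\tilde\mu\mathbf e-\tilde{\mathbf x}\tilde{\mathbf s}-Q(\mathbf p)
$$

maps the ball $\|\mathbf p\|\le\frac12$ into itself with Lipschitz constant $0.7$. Its fixed point is the uniform limit of the iterates of $\mathbf 0$, so it is holomorphic in $\varphi$ and real for real $\varphi$. It satisfies

$$
(\tilde{\mathbf x}+\mathbf u)(\tilde{\mathbf s}+\mathbf v)=\tilde\mu\mathbf e .
$$

By (7.2) and (7.3), $|u_j/\tilde x_j|^2\le0.35/0.73<1$. For real $\varphi$ the corrected pair is therefore positive, and so lies on the trajectory.

We have obtained a holomorphic map $\Sigma\to\Gamma$ taking $[0,\pi]$ onto the given piece. The Poincaré length of $[0,\pi]$ in $\Sigma$ is at most $Ck^2$, and the map does not increase length. $\square$

**Corollary 7.2a.** *Let $k_0=\lceil\log n\rceil$. Then*

$$
\frac{\Lambda+T}{C\log^2n}\ \le\ N_{k_0}+T\ \le\ M_{k_0}+T\ \le\ 1+C(\Lambda+T)\log^3n .
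$$

*Moreover, for every $k\ge1$,*

$$
M_{k_0}\le1+Ck^2(N_k+T)\log^3n,\qquad M_1\le1+Ck^2n^{1/4}(N_k+T)\log^3n .
$$

*Proof.* Combine the two theorems, noting that $n^{1/(2k_0+2)}<2$. $\square$

Thus, apart from the term $T$, arcs of polylogarithmic degree in arbitrary parameters can improve on the Taylor method of order $k_0$ only by a polylogarithmic factor. They can improve on the tangent predictor by at most $n^{1/4}$ times such a factor. Both statements hold for each individual program.

*Remarks.* Some additive term is needed in Theorem 7.2. As $\mu_1\to0$ one has $\Lambda\to\infty$, because the Poincaré metric is complete, while the end of the trajectory is covered by a single segment.

For fixed $k$, the power of $n$ in Theorem 7.1 cannot be lowered. Take the program of Theorem 5.2 with $n=2$. After a step $\Delta$ in $\mu$,

$$
\tilde{\mathbf x}\tilde{\mathbf s}-\mu\mathbf e=-\frac{\mathbf s\,\mathbf x^{(k+1)}+\mathbf x\,\mathbf s^{(k+1)}}{(k+1)!}\,\Delta^{k+1}+\text{higher terms}.
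$$

By the proof of Lemma 3.1, the coefficient is nonzero wherever $\mathbf x^{(k+1)}\ne\mathbf 0$. This holds on some compact arc, since $\mathbf x$ is not a polynomial in $\mu$. The product of $m$ copies of the program has the same $\Gamma$ and $\Lambda$, but the norm of the error is multiplied by $\sqrt m$. On that arc $M_k$ therefore grows at least like $m^{1/(2k+2)}$.

Any holomorphic function on $\Gamma$ that omits two values gives a lower bound for $\Lambda$. We use this to show that $\Lambda$ can account for the whole factor $\sqrt n$ in the classical iteration bound. For linear steps, lower bounds of nearly this order appear in [DNT].

**Example 7.3.** Let $J\ge1$ and $a_j=1+j/J$. Take $J^2$ variables constrained to have a common value $y$, and variables $p_j,q_j$ with $p_j-q_j=y-a_j$ for $0\le j<J$. All variables are nonnegative, so $n=J^2+2J$. Minimize $y+\sum(p_j+q_j)/(2J)$. The trajectory satisfies

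$$
\frac1{p_j}+\frac1{q_j}=\frac tJ,\qquad\frac{J^2}y=t+\sum_j\Big(\frac t{2J}-\frac1{p_j}\Big).
$$

Hence $|J^2/y-t|<t/2$. As $\mu$ increases, $y$ therefore first reaches the values $a_0,\dots,a_J$ in this order, all within the arc $J^2/3\le t\le2J^2$. This arc has $T=\log6$.

The first equation shows that $p_j/q_j$ omits the values $0$ and $-1$ on $\Gamma$. It also gives $p_j/q_j-q_j/p_j=(y-a_j)t/J$. So $p_j/q_j$ equals $1$ when $y=a_j$ and exceeds $7/6$ when $y=a_{j+1}$. Each of the $J$ resulting subarcs is at least as long as the distance from $1$ to $7/6$ in the Poincaré metric of $\mathbf C\setminus\{0,-1\}$. Thus $\Lambda\ge\sqrt n/C$, and Corollary 3.2a is sharp up to a constant factor. By Theorem 7.2, $N_k\ge\sqrt n/(Ck^2)-\log6$.

Three questions remain open. The powers of $\log n$ and $k$ in (2.5) are probably not optimal, and we do not know the correct ones. Theorem 4.3 asserts only that suitable constants in (2.3) exist, and it would be useful to estimate them from a few Taylor coefficients. Finally, in semidefinite programming a real value of $\mu$ can occur at a nonreal point of the central curve, so the argument of §4 does not apply. Does an inequality like (2.4) hold there?
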